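\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\inte}{\operatorname{int}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title[Transport tests for convex order]{Which optimal transport tests characterize convex order?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $C(\mu,\rho)$ be the largest value of $\E\langle X,Z\rangle$ over couplings of $\mu$ and $\rho$. Wiesel and Zhang proved that the infimum of $\int f\,d(\nu-\mu)$ over convex $1$-Lipschitz functions on $\R^d$ equals the infimum of $C(\nu,\rho)-C(\mu,\rho)$ over all test measures $\rho$ on the unit ball. We determine every family of test measures for which this identity holds, either exactly or up to a given constant factor. The ball may be replaced by any compact convex set of slopes. We also determine all implications among the inequalities $C(\mu,\rho)\le C(\nu,\rho)$ for compactly supported measures, when $\mu$ and $\nu$ have equal means. If $\rho$ is not concentrated on a line, its inequality follows from others only through scaling, translation and passage to the limit. As a consequence, the maximal correlation functional of such a $\rho$ is not a nontrivial mixture of other such functionals. The proofs rest on the construction of finitely supported pairs $(\mu,\nu)$ that fail one prescribed test and essentially no other.
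\end{abstract}

\maketitle

\section{Introduction and main results}

Let $\cP_1(\R^d)$ be the set of probability measures on $\R^d$ with finite first moment, equipped with the Wasserstein distance $\cW_1$. Let $\cP^\infty(\R^d)$ consist of those with bounded support. For $\mu,\nu\in\cP_1(\R^d)$, the convex order $\mu\preceq_c\nu$ means that $\int f\,d\mu\le\int f\,d\nu$ for every convex $f:\R^d\to\R$. By Strassen's theorem \cite{Str} it decides whether $\mu$ and $\nu$ admit a martingale coupling. Given a \emph{test measure} $\rho\in\cP^\infty(\R^d)$, put
\[
C(\mu,\rho):=\sup_{\pi\in\Pi(\mu,\rho)}\int\langle x,z\rangle\,\pi(dx,dz),\qquad
D_{\mu,\nu}(\rho):=C(\nu,\rho)-C(\mu,\rho),
\]
where $\Pi(\mu,\rho)$ is the set of couplings. For a compact convex set $K\subset\R^d$, let $\cP(K)$ be the set of probability measures on $K$, and put
\[
V_K(\mu,\nu):=\inf\Big\{\int f\,d(\nu-\mu):\ f:\R^d\to\R\text{ convex},\ \partial f(x)\subseteq K\text{ for all }x\Big\}.
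\]
Wiesel and Zhang \cite[Theorem 1.1]{WZ} proved the identity
\begin{equation}\label{eq:id}
V_K(\mu,\nu)=\inf_{\rho\in\cR}D_{\mu,\nu}(\rho)
\end{equation}
when $K$ is the unit ball and $\cR=\cP(K)$. In particular, $\mu\preceq_c\nu$ iff $D_{\mu,\nu}\ge0$ on $\cP^\infty(\R^d)$.

To use this criterion one has to search through the test measures, so one would like to know which smaller families $\cR$ can replace $\cP(K)$. Our first result answers this question. For $a>0$ and $b\in\R^d$, we call the image $\rho^{a,b}$ of $\rho$ under $z\mapsto az+b$ a \emph{homothetic copy of ratio $a$}. Set
\[
\cM_K:=\begin{cases}\cP(\{y,y'\})&\text{if $K$ is a segment }[y,y'],\\ \cP(K)&\text{if }\dim K\ge2.\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $K\subset\R^d$ be compact and convex with more than one point. Let $\cR\subseteq\cP(K)$ have weak closure $\overline\cR$.
\begin{enumerate}
\item[(i)] The identity \eqref{eq:id} holds for all $\mu,\nu\in\cP_1(\R^d)$ if and only if $\cM_K\subseteq\overline\cR$.
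\item[(ii)] Let $c\in(0,1]$. The estimate
\begin{equation}\label{eq:approx}
V_K(\mu,\nu)\le\inf_{\rho\in\cR}D_{\mu,\nu}(\rho)\le c\,V_K(\mu,\nu)
\end{equation}
holds for all $\mu,\nu\in\cP_1(\R^d)$ with equal means if and only if every member of $\cM_K$ has a homothetic copy of ratio at least $c$ in $\overline\cR$.
\end{enumerate}
In both parts, if the condition on $\cR$ fails, then there is a counterexample in which $\mu,\nu$ are finitely supported and have equal means.
\end{theorem}

Note that $V_K(\mu,\nu)\le0$ when the means agree. Besides the Euclidean case, the theorem covers Lipschitz bounds in any norm. It also covers the increasing convex order, by taking $K=[0,1]^d$.

If only the order is of interest, then only the sign of $D_{\mu,\nu}$ matters, and more can be said. We say that $\cR\subseteq\cP^\infty(\R^d)$ \emph{implies} a test measure $\rho_0$ if, for all compactly supported $\mu,\nu$ with equal means,
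\[
C(\mu,\rho)\le C(\nu,\rho)\ \text{ for all }\rho\in\cR\quad\Longrightarrow\quad C(\mu,\rho_0)\le C(\nu,\rho_0).
\]
Let $\cH(\cR)$ be the closure in $\cP_1(\R^d)$ of the set of all Dirac measures and all homothetic copies of members of $\cR$. Translating $\rho_0$ has no effect on whether it is implied, so the next theorem covers all test measures.

\begin{theorem}\label{thm:imp}
Let $\cR\subseteq\cP^\infty(\R^d)$ and $\rho_0\in\cP^\infty(\R^d)$.
\begin{enumerate}
\item[(i)] Suppose that $\supp\rho_0$ is not contained in a line, or consists of two points. Then $\cR$ implies $\rho_0$ if and only if $\rho_0\in\cH(\cR)$.
\item[(ii)] Suppose that $\supp\rho_0\subset\R e$ for a unit vector $e$, and identify $\R e$ with $\R$. Let $\mathcal K\subset L^1(0,1)$ be the closed convex cone generated by the quantile functions of the members of $\cH(\cR)$ supported on $\R e$. Then $\cR$ implies $\rho_0$ if and only if the quantile function of $\rho_0$ belongs to $\mathcal K$.
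\end{enumerate}
\end{theorem}

The transport characterization of convex order goes back to Carlier \cite{Car} for compactly supported measures, and one direction appears in Alfonsi and Jourdain \cite{AJ}. After \cite{WZ}, a short proof for finite second moments was given by Acciaio and Pammer \cite{AP}. The same mechanism, in terms of Fernique's functional, is used in van Handel's subgaussian comparison theorem \cite{vH}. The ``if'' parts of our theorems follow from these arguments and continuity. The new content is in the ``only if'' parts.

Some particular families were known to be insufficient. Tests supported on lines compare the one-dimensional projections of $\mu$ and $\nu$, which gives a strictly weaker order when $d\ge2$. See Koshevoy and Mosler \cite{KM}, and Gu\'eant \cite{Gue} for an example of Pinelis and for radial examples. On the side of test \emph{functions}, Johansen \cite{Joh} and Bronshtein \cite{Bro} showed that extremal convex functions are dense when $d\ge2$. Like them, we use the rigidity of generic polyhedral functions, through a triangle argument familiar from the theory of indecomposable polytopes \cite{She}. The link between power diagrams and exposed points of sets of dominated measures is studied in \cite{KMSW,BGMN}. To our knowledge, no characterization of the sufficient families of test measures was available for $d\ge2$.

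Two difficulties separate our results from the density of extremal functions. First, $D_{\mu,\nu}(\rho)$ is not linear in $(\mu,\nu)$: a single test measure acts through a convex potential that adapts to the pair. Second, in Theorem \ref{thm:imp} the pair has to fail the test $\rho_0$ itself, and $\rho_0$ may be diffuse with an irregular support. Discretizing $\rho_0$ is not enough, since the margin of failure shrinks with the mesh. We therefore use a very small part of the mass to build a rigid polyhedral frame, and attach the remaining mass to this frame by one-sided linear constraints.

Section \ref{sec:dis} contains consequences and examples. Theorems \ref{thm:main} and \ref{thm:imp} are proved in Sections \ref{sec:proof} and \ref{sec:imp}, and the corollaries in Section \ref{sec:rem}.

\section{Discussion and consequences of main results}\label{sec:dis}

We start with the families that suffice for the order itself. Say that $\cR$ \emph{determines convex order} if, for compactly supported $\mu,\nu$ with equal means, $D_{\mu,\nu}\ge0$ on $\cR$ forces $\mu\preceq_c\nu$.

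\begin{corollary}\label{cor:det}
Let $\cR\subseteq\cP^\infty(\R^d)$. If $d=1$, then $\cR$ determines convex order iff $\cH(\cR)$ contains all two-point laws. If $d\ge2$, then $\cR$ determines convex order iff $\cH(\cR)=\cP_1(\R^d)$.
\end{corollary}

These conditions remain necessary if larger classes of pairs $(\mu,\nu)$ are allowed. Since
\[
2D_{\mu,\nu}(\rho)=\int|x|^2\,d(\nu-\mu)-\cW_2(\nu,\rho)^2+\cW_2(\mu,\rho)^2,
\]
the corollary also identifies the families that can be used in Carlier's $\cW_2$-criterion. For $d\ge2$ it excludes many natural candidates at once.

\begin{example}\label{ex}
Let $d\ge2$ and $k\ge1$. Let $\cR$ consist of all $\rho\in\cP^\infty(\R^d)$ with at least one of the following properties:
\begin{enumerate}
\item[(a)] $\rho$ is supported on at most $k$ points;
\item[(b)] $\rho$ is supported on a hyperplane or a sphere;
\item[(c)] $\rho$ is log-concave;
\item[(d)] $\rho$ is symmetric about its mean;
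\item[(e)] $\rho$ has independent coordinates in some orthonormal basis.
\end{enumerate}
Each property is preserved by homotheties and $\cW_1$-limits. The uniform law on sufficiently many generic points has none of them. Hence $\cR$ does not determine convex order.
\end{example}

In the market model of \cite[Section 5]{WZ}, a pair with $\mu\not\preceq_c\nu$ admits a model-independent arbitrage. Thus, with two or more assets, a search over a family with $\cH(\cR)\neq\cP_1(\R^d)$ misses some arbitrages, even if it is carried out exactly.

The functionals $C(\cdot,\rho)$ are also known as maximal correlation risk measures \cite{Rus,EGH}. For $d=1$ each of them is a mixture of functionals with two-point $\rho$. This is the representation by expected shortfalls in Kusuoka's theorem \cite{Kus}. No representation of this kind exists once $\rho$ leaves a line.

\begin{corollary}\label{cor:mix}
Let $B$ be the closed unit ball, and let $\rho_0\in\cP(B)$ not be supported on a line. Suppose that a finite Borel measure $\lambda$ on $\cP(B)$ satisfies
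\[
C(\mu,\rho_0)=\int C(\mu,\rho)\,\lambda(d\rho)\qquad\text{for all finitely supported }\mu.
\]
Then $\lambda$-almost every $\rho$ is a Dirac measure or a homothetic copy of $\rho_0$.
\end{corollary}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We write $D$ for $D_{\mu,\nu}$ when the pair is clear, and first collect some standard facts. If $\mu,\nu$ have equal means, then $D$ vanishes on Dirac measures and
\begin{equation}\label{eq:hom}
D(\rho^{a,b})=aD(\rho).
\end{equation}
If $\mu$ is compactly supported, then $C(\mu,\cdot)$ is finite on $\cP_1(\R^d)$, and gluing of couplings gives
\begin{equation}\label{eq:lip}
|C(\mu,\rho)-C(\mu,\rho')|\le\max_{x\in\supp\mu}|x|\cdot\cW_1(\rho,\rho').
\end{equation}
The same bound holds with the roles of the two arguments exchanged. Approximating $\mu\in\cP_1(\R^d)$ by compactly supported laws, we conclude that $C(\mu,\cdot)$ is weakly continuous on $\cP(K)$.

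Let $\nu,\rho$ be compactly supported. A convex function $g:\R^d\to\R$ is a \emph{potential} for $(\nu,\rho)$ if $Z\in\partial g(Y)$ a.s.\ for some coupling $(Y,Z)$ of $\nu$ and $\rho$. Then $C(\nu,\rho)=\int g\,d\nu+\int g^*d\rho$, where $g^*$ is the convex conjugate. By Kantorovich duality \cite[Theorem 5.10]{Vil}, there is a potential that is a supremum of affine functions with slopes in $\supp\rho$. If $\mu$ is compactly supported and $(X,Z)$ is optimal for $C(\mu,\rho)$, then every potential satisfies
\begin{equation}\label{eq:gap}
D(\rho)=\int g\,d(\nu-\mu)+\E\big[g(X)+g^*(Z)-\langle X,Z\rangle\big].
\end{equation}
The expression in square brackets is nonnegative.

\subsection{Proof of Theorem \ref{thm:main}: sufficiency}

The following lemma is proved by the argument of \cite{WZ,AP}.

\begin{lemma}\label{lem:WZ}
For $\mu,\nu\in\cP_1(\R^d)$ we have $V_K(\mu,\nu)=\inf_{\cP(K)}D=\inf_{\cM_K}D$.
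\end{lemma}

\begin{proof}
All three quantities are $\cW_1$-Lipschitz in $(\mu,\nu)$, so we may assume that $\mu,\nu$ have finite support. For $\rho\in\cP(K)$ there is a potential with subgradients in $K$, and \eqref{eq:gap} gives $D(\rho)\ge V_K(\mu,\nu)$. Conversely, let $f$ be convex with subgradients in $K$, and let $\rho$ be the image of $\mu$ under a selection of $\partial f$. Then $C(\mu,\rho)=\int f\,d\mu+\int f^*d\rho$ and $C(\nu,\rho)\le\int f\,d\nu+\int f^*d\rho$. This proves the first equality.

Let $K=[y,y']$. Every $\rho\in\cP(K)$ is the law of $y+Q(U)(y'-y)$, where $U$ is uniform on $(0,1)$ and $Q:(0,1)\to[0,1]$ is nondecreasing. Comonotone couplings are optimal on the line, so $D(\rho)$ is a continuous affine function of $Q\in L^1$. As $Q=\int_0^1\mathbf 1_{\{Q>r\}}\,dr$, the value $D(\rho)$ is an average of values of $D$ on $\cM_K$.
\end{proof}

By continuity, $\inf_\cR D=\inf_{\overline\cR}D$. The lemma thus gives the ``if'' part of (i) and the first inequality in \eqref{eq:approx}. For the second inequality, let the means agree and let $\rho\in\cM_K$ satisfy $D(\rho)\le0$. If $\rho^{a,b}\in\overline\cR$ with $a\ge c$, then $\inf_\cR D\le aD(\rho)\le cD(\rho)$. Since $\cM_K$ contains a Dirac measure, the infimum of $D(\rho)$ over such $\rho$ is $V_K(\mu,\nu)$. This proves the ``if'' part of (ii).

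Necessity rests on the following result, which is proved in the next three subsections.

\begin{proposition}\label{prop:iso}
Let $\rho_0\in\cP^\infty(\R^d)$ and $\epsilon\in(0,1)$. Assume that $S:=\supp\rho_0$ is not contained in a line, or consists of two points. Then there are finitely supported $\mu,\nu$ with equal means such that $D(\rho_0)<0$, and such that every $\rho\in\cP^\infty(\R^d)$ with $D(\rho)<0$ has a homothetic copy $\tilde\rho$ with
\[
\cW_1(\tilde\rho,\rho_0)\le\epsilon\qquad\text{and}\qquad D(\tilde\rho)\ge(1+\epsilon)D(\rho_0).
\]
\end{proposition}

By \eqref{eq:hom}, after scaling $\rho_0$ and decreasing $\epsilon$, we may assume that $S$ lies in the closed unit ball.

\subsection{A rigid frame}

Given distinct points $G=\{y_1,\dots,y_n\}\subseteq S$ and weights $w_i\in\R$, put
\begin{gather*}
\ell_i(x):=\langle x,y_i\rangle-\tfrac12|y_i|^2-w_i,\qquad p:=\max_i\ell_i,\\
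L_i:=\{x:\ell_i(x)=p(x)\},\qquad I(x):=\{i:x\in L_i\}.
\end{gather*}
We call the weights \emph{admissible} if
\begin{enumerate}
\item[(A1)] $I(y_i)=\{i\}$ for every $i$;
\item[(A2)] for every $x$, the points $y_i$, $i\in I(x)$, are affinely independent.
\end{enumerate}
Condition (A1) holds for all sufficiently small weights. If the points indexed by $I(x)$ satisfy an affine dependence with coefficients $\alpha_i$, then $\sum_i\alpha_i(|y_i|^2/2+w_i)=0$. So (A2) holds for weights outside finitely many hyperplanes, and arbitrarily small admissible weights exist.

Let $\Omega=[-R,R]^d$ with $R\ge2$. We call $\{i,j\}$, $i\ne j$, an \emph{edge} if $I(x)=\{i,j\}$ for some $x\in\inte\Omega$. It is important below that $R$ does not depend on $G$.

\begin{lemma}\label{lem:rigid}
There are $R\ge2$ and a finite set $G_0\subseteq S$ with at least two points such that the following holds for every finite $G$ with $G_0\subseteq G\subseteq S$ and all admissible weights. If $z_1,\dots,z_n\in\R^d$ satisfy
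\[
z_i-z_j=\lambda_{ij}(y_i-y_j),\qquad\lambda_{ij}\in\R,
\]
for every edge $\{i,j\}$, then there are $a\in\R$ and $b\in\R^d$ with $z_i=ay_i+b$ for all $i$.
\end{lemma}

\begin{proof}
If $S$ has two points, take $G_0=S$ and $R=2$. Then $\{1,2\}$ is an edge and the claim is clear. Otherwise let $G_0$ consist of three non-collinear points of $S$. Choose $\theta\in(0,1]$ such that every line has distance at least $\theta$ from one of them, and put $R=9/\theta$.

Let $x\in\inte\Omega$ and let $i,j\in I(x)$ be distinct. By (A2) there is $v$ with $\langle v,y_i\rangle=\langle v,y_j\rangle>\langle v,y_k\rangle$ for all other $k\in I(x)$. Moving $x$ slightly in direction $v$ shows that $\{i,j\}$ is an edge. The connected set $\inte\Omega$ is covered by the closed sets $L_i$ and meets each of them, so the graph of edges is connected.

For distinct $i,j,k\in I(x)$ we have
\[
\lambda_{ij}(y_i-y_j)+\lambda_{jk}(y_j-y_k)+\lambda_{ki}(y_k-y_i)=0,
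\]
and (A2) forces the three coefficients to agree. Hence $\lambda(x):=\lambda_{ij}$, for distinct $i,j\in I(x)$, is well defined on $\{x\in\inte\Omega:|I(x)|\ge2\}$. It is locally constant, because $I(x')\subseteq I(x)$ for $x'$ near $x$. It now suffices to prove that each $\partial L_i\cap\inte\Omega$ is connected. Indeed, all edges at $i$ then have the same coefficient, and therefore so do all edges of the graph.

Fix $i$. For $j\ne i$ let $u_j=(y_j-y_i)/|y_j-y_i|$ and $H_j=\{x\in\inte\Omega:\ell_j(x)>\ell_i(x)\}$. The convex set $H_j$ contains $y_j$, and so it contains every $x\in\inte\Omega$ with $\langle x,u_j\rangle\ge1$. Considering the point $2(u_j+u_k)/|u_j+u_k|^2$, we see that
\[
|u_j+u_k|\ge\theta/4\quad\Longrightarrow\quad H_j\cap H_k\ne\emptyset.
\]
Suppose that $|u_j+u_{j'}|<\theta/4$. Choose $y_k\in G_0$ at distance at least $\theta$ from $y_i+\R u_j$. Then $|u_k\pm u_j|\ge\theta/2$, hence $|u_k+u_{j'}|\ge\theta/4$, and $H_k$ meets both $H_j$ and $H_{j'}$. Thus $\bigcup_jH_j=(\inte\Omega)\setminus L_i$ is connected. Radial projection from $y_i\in\inte L_i$ maps this set continuously onto $\partial L_i\cap\inte\Omega$, which is therefore connected.
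\end{proof}

From now on $R$, $\Omega$ and $G_0$ are fixed as in the lemma.

\subsection{Attaching $\rho_0$ to the frame}

\begin{lemma}\label{lem:pot}
For every $\tau>0$ there are a finite set $G$ with $G_0\subseteq G\subseteq S$, admissible weights, $d$-dimensional polytopes $P_i\subseteq L_i\cap\Omega$ and a continuous function $\psi:S\to\R$ such that
\[
f(x):=\max_{z\in S}\big(\langle x,z\rangle-\psi(z)\big)
\]
has the following properties.
\begin{enumerate}
\item[(a)] $f=\ell_i$ on $P_i$, and $\dim(P_i\cap P_j)=d-1$ for every edge $\{i,j\}$.
\item[(b)] There is a Borel map $z\mapsto(i(z),T(z))$ on $S$ with finitely many values such that $T(z)\in P_{i(z)}$, $f(T(z))+\psi(z)=\langle T(z),z\rangle$ and
\begin{equation}\label{eq:small}
\int\max_{\zeta\in\partial f(T(z))}|\zeta-y_{i(z)}|\,\rho_0(dz)\le\tau.
\end{equation}
In particular $z\in\partial f(T(z))$.
\end{enumerate}
\end{lemma}

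\begin{proof}
Put $r=\tau/6$ and choose $h\in(0,1]$ with $h(9+2\diam\Omega)\le r^2$.

\emph{Step 1: choice of $G$.} Let $\rho_c$ be the atomless part of $\rho_0$. Distinct lines meet in $\rho_c$-null sets, so the $\rho_c$-masses of all lines sum to at most one. Select $J\ge1$ lines such that the masses of the others sum to at most $r/3$. Choose a finite set $G\subseteq S$ containing
\begin{itemize}
\item $G_0$ and an $h$-net of $S$;
\item enough atoms of $\rho_0$ that the remaining atoms have total mass at most $r/3$;
\item points that cut each selected line into intervals of $\rho_c$-mass at most $r^2/(6J)$.
\end{itemize}
For the last item one can use quantiles of the restriction of $\rho_c$ to the line, and these lie in $S$. Fix admissible weights with $|w_i|\le h$.

If $\{i,j\}$ is an edge, then $[y_i,y_j]$ contains no further point $y_k=ty_i+(1-t)y_j$ of $G$. Otherwise the constant function $\ell_k-t\ell_i-(1-t)\ell_j$ would be positive at $y_k$ and negative wherever $I(x)=\{i,j\}$. Call the edge \emph{long} if $|y_i-y_j|>r$, and let $\Sigma$ be the union of the segments $[y_i,y_j]$ over long edges. A line contains at most $2/r$ of these segments. Consequently
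\begin{equation}\label{eq:long}
\rho_0(\Sigma\setminus G)\le\frac r3+\frac r3+J\cdot\frac2r\cdot\frac{r^2}{6J}=r.
\end{equation}

\emph{Step 2: construction of $f$.} For each edge fix a $(d-1)$-dimensional polytope $F_{ij}=F_{ji}$ in $\{x\in\inte\Omega:I(x)=\{i,j\}\}$. For $\delta\in(0,1)$, to be chosen in Step 4, put
\[
A_i=(1-\delta)(L_i\cap\Omega)+\delta y_i,\qquad P_i=\conv\Big(A_i\cup\bigcup_jF_{ij}\Big).
\]
Let $E$ be the finite set of vertices of all $A_i$ and $F_{ij}$. The function $u_z(x):=\langle x,z\rangle-p(x)$ is affine on each $L_i$, so we can define
\[
\psi(z):=\max_{x\in E}u_z(x)=\max_{x\in\bigcup_iP_i}u_z(x).
\]
Then $f\le p=\ell_i$ on $P_i$. Moreover $u_{y_i}$ attains its global maximum $|y_i|^2/2+w_i$ at every point of $L_i$. This is therefore the value of $\psi(y_i)$, and $f\ge\ell_i$. This proves (a).

For $x\in E$ let $S_x=\{z\in S:\psi(z)=u_z(x)\}$. These closed sets cover $S$. As $f(x)=p(x)$, the formula for the subdifferential of a maximum over a compact set gives $\partial f(x)=\conv S_x$.

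\emph{Step 3: if $x$ is a vertex of $A_i$, then $|z-y_i|\le r$ for all $z\in S_x$.} For any $z\in S$, let $x_0$ attain $\Psi(z):=\max_\Omega u_z$. By first-order optimality,
\[
z=\sum_{j\in I(x_0)}t_jy_j+v,
\]
where the $t_j$ are convex weights and $v$ lies in the normal cone of $\Omega$ at $x_0$. Since $z\in\Omega$, we have $\langle v,z-x_0\rangle\le0$. Choose $k$ with $|z-y_k|\le h$. Then
\begin{align*}
\sum_jt_j\ell_j(z)&=p(x_0)+\langle z-v,z-x_0\rangle\\
&\ge\ell_k(z)+\langle z-y_k,z-x_0\rangle\ge\ell_k(z)-h\diam\Omega.
\end{align*}
Since $2\ell_j(z)=|z|^2-|z-y_j|^2-2w_j$, some $j\in I(x_0)$ satisfies $|z-y_j|^2\le h(5+2\diam\Omega)$. For this $j$, the point $(1-\delta)x_0+\delta y_j$ lies in $A_j$, so
\begin{equation}\label{eq:psi}
\Psi(z)\ge\psi(z)\ge(1-\delta)\Psi(z)+\delta u_z(y_j).
\end{equation}
If $z\in S_x$ with $x\in A_i$, then also $\psi(z)=u_z(x)\le(1-\delta)\Psi(z)+\delta u_z(y_i)$. Hence $u_z(y_i)\ge u_z(y_j)$. As $2u_z(y_i)=|z|^2-|z-y_i|^2+2w_i$, we obtain
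\[
|z-y_i|^2\le|z-y_j|^2+4h\le r^2.
\]

\emph{Step 4: choice of $\delta$ and $T$.} By \eqref{eq:long} there is $s\in(0,r)$ such that the $s$-neighbourhood $\Sigma_s$ of $\Sigma$ satisfies $\rho_0(\Sigma_s\setminus G)\le2r$. Let $x$ be a vertex of $F_{ij}$. It does not depend on $\delta$ and lies in $\inte\Omega$, so $u_z(x)=\Psi(z)$ iff $z\in\partial p(x)=[y_i,y_j]$. By \eqref{eq:psi}, $\psi\to\Psi$ uniformly on $S$ as $\delta\to0$. By compactness we can thus fix $\delta$ such that, for each of these finitely many vertices, $S_x$ lies in the $s$-neighbourhood of $[y_i,y_j]$.

For $z=y_i$, let $T(z)$ be a vertex of $A_i$; then $z\in S_{T(z)}$ by Step 2. For $z\in S\setminus G$, let $T(z)$ be the first $x\in E$, in some fixed order, with $z\in S_x$. Let $i(z)$ be the least index $i$ such that $T(z)$ is a vertex of $A_i$ or of some $F_{ij}$. The integrand in \eqref{eq:small} is at most $2r$, unless $T(z)\in F_{ij}$ for a long edge. In that case $z\in\Sigma_s\setminus G$ and the integrand is at most $2$. So the integral is at most $2r+4r=\tau$.
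\end{proof}

\subsection{Proof of Proposition \ref{prop:iso}}

Put $\beta=\epsilon/4$ and apply Lemma \ref{lem:pot} with $\tau=\beta^2/(3d)$. Write $\Omega_k=[-R-k,R+k]^d$ for $k=1,2$.

\emph{Step 1: linear functionals.} We define several functionals of a convex function $g$. For a polytope $P$, let $\Lambda_P(g)\ge0$ be the average of $g$ over the vertices of $P$, minus the value of $g$ at the average of the vertices. Subtract from $g$ a supporting affine function at the latter point. The result takes values in $[0,k\Lambda_P(g)]$ on $P$, where $k$ is the number of vertices. In particular, $\Lambda_P(g)=0$ iff $g$ is affine on $P$. Put
\[
\Lambda:=\sum_i\Lambda_{P_i},\qquad N:=\Lambda_{\Omega_2}.
\]
Let $z_i(g)$ be the gradient of the affine function that interpolates $g$ at $d+1$ fixed affinely independent points of $P_i$. Set
\[
a(g):=\frac{\langle z_1(g)-z_2(g),y_1-y_2\rangle}{|y_1-y_2|^2},\qquad b(g):=z_1(g)-a(g)y_1.
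\]
For $t\in(0,1)$, $z\in S$ and $v\in\{\pm e_1,\dots,\pm e_d\}$ put
\begin{gather*}
\gamma_{z,v}(g):=\frac{g(T(z)+tv)-g(T(z))}t-\langle a(g)y_{i(z)}+b(g),v\rangle,\\
\Gamma(g):=\int\sum_v\gamma_{z,v}(g)\,\rho_0(dz),\qquad
\Gamma^+(g):=\int\sum_v\gamma_{z,v}(g)_+\,\rho_0(dz).
\end{gather*}
The functionals $\Lambda,N,a,\gamma_{z,v},\Gamma$ are finite linear combinations of point evaluations, and they vanish on affine functions. For $\zeta\in\partial g(T(z))$ we have $\langle\zeta-a(g)y_{i(z)}-b(g),v\rangle\le\gamma_{z,v}(g)$, and hence
\begin{equation}\label{eq:pin}
|\zeta-a(g)y_{i(z)}-b(g)|\le\sum_v\gamma_{z,v}(g)_+.
\end{equation}

Suppose that $g$ is convex on $\inte\Omega_2$ and $\Lambda(g)=0$. Then $g$ is affine on $P_i$, and $z_i(g)$ is a subgradient at every point of $P_i$. For an edge $\{i,j\}$, the two affine pieces agree on the $(d-1)$-dimensional set $P_i\cap P_j$, which has normal $y_i-y_j$. So $z_i(g)-z_j(g)$ is a multiple of $y_i-y_j$. Lemma \ref{lem:rigid} gives $z_i(g)=a(g)y_i+b(g)$ for all $i$. Thus all $\gamma_{z,v}(g)$ are nonnegative, and we have shown that
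\begin{equation}\label{eq:face}
\Lambda(g)=0\quad\Longrightarrow\quad\Gamma(g)=\Gamma^+(g)\ge0.
\end{equation}

For the function $f$ of Lemma \ref{lem:pot} we have $\Lambda(f)=0$, $a(f)=1$ and $b(f)=0$. By \eqref{eq:small}, $\lim_{t\downarrow0}\Gamma(f)\le2d\tau<\beta^2$. We can therefore fix $t$ and $\omega>0$ with $\Gamma(f)+\omega N(f)<\beta^2$. For $M>0$ put
\[
\sigma_M:=M\Lambda+\Gamma+\omega N-\beta a,\qquad\text{so that}\qquad\sigma_M(f)<\beta^2-\beta.
\]

\emph{Step 2: choice of $M$.} We claim that for $M$ large enough, every convex $g:\R^d\to\R$ with $\sigma_M(g)<0$ satisfies
\begin{equation}\label{eq:slice}
\Gamma(g)+\omega N(g)>0\qquad\text{and}\qquad\Gamma^+(g)+\omega N(g)<2\beta a(g).
\end{equation}
Otherwise there are counterexamples $g_M$ along a sequence $M\to\infty$. As $\sigma_M(g_M)\ne0$, the function $g_M$ is not affine on $\Omega_2$. After scaling and subtracting an affine function, we may assume that $N(g_M)=1$ and $0\le g_M\le2^d$ on $\Omega_2$. A subsequence converges locally uniformly on $\inte\Omega_2$ to a convex function $g$. All our functionals except $N$ use only points of $\Omega_1$, so they pass to the limit. From $\sigma_M(g_M)<0$ we get
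\[
\Lambda(g)=0,\qquad\Gamma(g)+\omega\le\beta a(g).
\]
By \eqref{eq:face}, $0<\Gamma(g)+\omega=\Gamma^+(g)+\omega<2\beta a(g)$. So $g_M$ satisfies \eqref{eq:slice} far along the subsequence, a contradiction.

Fix such an $M$, and regard $\sigma:=\sigma_M$ as a finitely supported signed measure with Jordan decomposition $\sigma^+-\sigma^-$. The two parts have the same mass $m>0$ and the same first moment. The only points outside $\Omega_1$ charged by $\sigma$ are the vertices of $\Omega_2$, and these have positive weight. Hence $\supp\sigma^-\subseteq\Omega_1$.

\emph{Step 3: the pair $(\mu,\nu)$.} For $x\in\supp\sigma^-$, the set
\[
\{z\in S:f(x)+\psi(z)-\langle x,z\rangle<\beta^2/m\}
\]
is nonempty and relatively open in $S=\supp\rho_0$. Let $\rho_x$ be $\rho_0$ conditioned on this set. For small $\eta>0$, the measure $\rho_\eta:=\rho_0-\eta\sum_x\sigma^-(\{x\})\rho_x$ is nonnegative. Define
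\[
\mu:=T_*\rho_\eta+\eta\sigma^-,\qquad\nu:=T_*\rho_\eta+\eta\sigma^+.
\]
These are finitely supported probability measures with equal means. The coupling $(T,\mathrm{id})_*\rho_\eta+\eta\sum_x\sigma^-(\{x\})\,\delta_x\otimes\rho_x$ shows that
\[
C(\mu,\rho_0)\ge\int f\,d\mu+\int\psi\,d\rho_0-\eta\beta^2.
\]
Also $C(\nu,\rho_0)\le\int f\,d\nu+\int\psi\,d\rho_0$. Therefore
\begin{equation}\label{eq:rho0}
D(\rho_0)\le\eta\sigma(f)+\eta\beta^2\le-\eta\beta(1-2\beta)<0.
\end{equation}

\emph{Step 4: the failed tests.} Let $\rho\in\cP^\infty(\R^d)$ satisfy $D(\rho)<0$, and let $g$ be a potential for $(\nu,\rho)$. By \eqref{eq:gap} we have $\sigma(g)<0$, and then $a(g)>0$ by \eqref{eq:slice}. Let $\tilde\rho$ be the image of $\rho$ under $z\mapsto(z-b(g))/a(g)$, and replace $g$ by $(g-\langle b(g),\cdot\rangle)/a(g)$. Now $g$ is a potential for $(\nu,\tilde\rho)$, we still have $D(\tilde\rho)<0$, and \eqref{eq:slice} gives
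\[
a(g)=1,\qquad b(g)=0,\qquad\sigma(g)>-\beta,\qquad\Gamma^+(g)+\omega N(g)<2\beta.
\]
By \eqref{eq:gap} and \eqref{eq:rho0},
\[
D(\tilde\rho)\ge-\eta\beta\ge\frac{D(\rho_0)}{1-2\beta}\ge(1+\epsilon)D(\rho_0).
\]

It remains to estimate $\cW_1(\tilde\rho,\rho_0)$. On $\Omega_2$, the function $g$ is the sum of an affine function and a function $g_0$ with $0\le g_0\le2^{d+1}\beta/\omega$. Since $b(g)=0$, the affine part has gradient $-b(g_0)$. So the oscillation of $g$ on $\Omega_2$ is bounded by a constant $\kappa$ that depends on neither $\rho$ nor $\eta$. For $x\in\Omega_1$ and $z\ne0$, using the point $x+z/|z|\in\Omega_2$ in the definition of $g^*(z)$ gives
\[
g(x)+g^*(z)-\langle x,z\rangle\ge|z|-\kappa.
\]
As $\supp\mu\subseteq\Omega_1$, identity \eqref{eq:gap} now yields
\begin{equation}\label{eq:tail}
\int(|z|-\kappa)_+\,\tilde\rho(dz)\le D(\tilde\rho)-\eta\sigma(g)\le\eta\beta.
\end{equation}

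By the definition of $\nu$, we can couple $Z_0\sim\rho_0$ and $Y\sim\nu$ so that $Y=T(Z_0)$ outside an event of probability $\eta m$. Glue on $Z\sim\tilde\rho$ with $Z\in\partial g(Y)$. Outside that event we bound $|Z-y_{i(Z_0)}|$ by \eqref{eq:pin} and $|Z_0-y_{i(Z_0)}|$ by the integrand in \eqref{eq:small}. On the event we use $|Z_0|\le1$ and \eqref{eq:tail}. This gives
\[
\E|Z-Z_0|\le\Gamma^+(g)+\tau+\eta m(\kappa+1)+\eta\beta\le3\beta+\eta\big(m(\kappa+1)+\beta\big).
\]
For $\eta$ small enough, independently of $\rho$, this is at most $4\beta=\epsilon$. \qed

\subsection{Proof of Theorem \ref{thm:main}: necessity}

Assume that \eqref{eq:approx} holds for all finitely supported pairs with equal means. Consider first $\rho_0\in\cM_K$ with $\conv(\supp\rho_0)=K$. For $\epsilon\in(0,1)$ take the pair from Proposition \ref{prop:iso}. As $V_K(\mu,\nu)\le D(\rho_0)<0$, there is $\rho_\epsilon\in\cR$ with $D(\rho_\epsilon)\le(1-\epsilon)cD(\rho_0)$. Write $\rho_\epsilon=(\tilde\rho_\epsilon)^{a_\epsilon,b_\epsilon}$, with $\tilde\rho_\epsilon$ as in the proposition. Then
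\[
a_\epsilon(1+\epsilon)D(\rho_0)\le D(\rho_\epsilon)\le(1-\epsilon)cD(\rho_0),
\]
so $\liminf_{\epsilon\to0}a_\epsilon\ge c$.

Since $\tilde\rho_\epsilon\to\rho_0$, we have $\liminf\diam(\supp\tilde\rho_\epsilon)\ge\diam K$. Together with $\supp\rho_\epsilon\subseteq K$, this gives $\limsup a_\epsilon\le1$. Comparing means shows that $b_\epsilon$ stays bounded as $\epsilon\to0$. Passing to a subsequence, we obtain
\begin{equation}\label{eq:copy}
\rho_0^{a,b}\in\overline\cR\qquad\text{for some $a\in[c,1]$ and $b\in\R^d$ with }aK+b\subseteq K.
\end{equation}
The measures $\rho_0$ considered so far are dense in $\cM_K$, and the set of parameters $(a,b)$ allowed in \eqref{eq:copy} is compact. Hence \eqref{eq:copy} holds for all $\rho_0\in\cM_K$. This proves the ``only if'' part of (ii).

If \eqref{eq:id} holds for all finitely supported pairs with equal means, we may take $c=1$. Then $a=1$, and $K+b\subseteq K$ forces $b=0$. Thus $\cM_K\subseteq\overline\cR$, which completes the proof of (i). \qed

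\section{Proof of Theorem \ref{thm:imp}}\label{sec:imp}

Let $\mu,\nu$ be compactly supported with equal means, and suppose that $D\ge0$ on $\cR$. By \eqref{eq:hom} and \eqref{eq:lip}, $D\ge0$ on $\cH(\cR)$. If $\rho$ is supported on $\R e$ and has quantile function $Q$, then
\[
D(\rho)=\int_0^1(Q_\nu-Q_\mu)\,Q,
\]
where $Q_\mu,Q_\nu$ are the bounded quantile functions of $\langle e,\cdot\rangle$ under $\mu,\nu$. This expression is linear and continuous in $Q\in L^1$. Both ``if'' parts follow.

\subsection{Proof of Theorem \ref{thm:imp}: necessity in (i)}

Suppose that $\cR$ implies $\rho_0$. The pair from Proposition \ref{prop:iso} has $D(\rho_0)<0$, so $D(\rho)<0$ for some $\rho\in\cR$. A homothetic copy of this $\rho$ lies within distance $\epsilon$ of $\rho_0$. As $\epsilon$ is arbitrary, $\rho_0\in\cH(\cR)$. \qed

\subsection{Proof of Theorem \ref{thm:imp}: necessity in (ii)}

We may take $e=e_1$. Suppose that $\cR$ implies $\rho_0$, but that the quantile function $Q_0$ of $\rho_0$ is not in $\mathcal K$. By Hahn--Banach there is $\varphi\in L^\infty(0,1)$ with
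\[
\int\varphi Q_0<0\le\int\varphi Q\qquad\text{for all }Q\in\mathcal K.
\]
Since $\mathcal K$ contains the constants, $\int\varphi=0$.

We first replace $\varphi$ by a step function. The function $\Phi(s)=\int_s^1\varphi$ satisfies $|\Phi(s)|\le\|\varphi\|_\infty\min(s,1-s)$. By Fubini's theorem, $\int\varphi Q=\int_{(0,1)}\Phi\,dQ$ for all nondecreasing $Q\in L^1$. Choose a continuous piecewise linear $\Phi_0>\Phi$ on $[0,1]$, uniformly close to $\Phi$, and put
\[
\Phi_1(s)=\min\big\{\Phi_0(s),(\|\varphi\|_\infty+1)\min(s,1-s)\big\},\qquad\varphi_1=-\Phi_1'.
\]
Then $\Phi_1$ vanishes at $0$ and $1$, and $\Phi<\Phi_1\le\Phi_0$ on $(0,1)$. The measure $dQ_0$ is finite, so for $\Phi_0$ close enough to $\Phi$ we have
\begin{equation}\label{eq:sep}
\int\varphi_1Q_0<0<\int\varphi_1Q\qquad\text{for all nonconstant }Q\in\mathcal K.
\end{equation}
Write $\varphi_1=q^+-q^-$, where $q^\pm$ are nondecreasing step functions with integral zero.

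Let $W(s)=\operatorname{sign}(s-\frac12)\lfloor-\log\min(s,1-s)\rfloor$, and for $M\in\mathbb N$ let $W_M$ be its truncation at $\pm M$. Fix $\alpha>0$ with $\int\varphi_1Q_0+\alpha\|W\|_1\|Q_0\|_\infty<0$. Let $U$ be uniform on $(0,1)$ and let $\xi_2,\dots,\xi_d$ be symmetric signs, all independent. Let $\mu$ and $\nu_M$ be the laws of
\[
(q^-(U),0,\dots,0)\qquad\text{and}\qquad\big(q^+(U)+\alpha W_M(U),M\xi_2,\dots,M\xi_d\big).
\]
They are finitely supported and centred, and $D_{\mu,\nu_M}(\rho_0)<0$. So some $\rho_M\in\cR$ satisfies $D_{\mu,\nu_M}(\rho_M)<0$. It is not a Dirac measure. After replacing it by a homothetic copy, we may assume that the quantile functions $Q_{M,k}$ of its coordinates are nonpositive on $(0,\frac12)$ and nonnegative on $(\frac12,1)$, with $\sum_k\|Q_{M,k}\|_1=1$.

The coordinates under $\nu_M$ are independent and centred. We can couple one of them comonotonically with the corresponding coordinate under $\rho_M$, and leave the others independent. This gives
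\[
C(\nu_M,\rho_M)\ge\int(q^++\alpha W_M)Q_{M,1},\qquad C(\nu_M,\rho_M)\ge M\|Q_{M,k}\|_1\quad(k\ge2).
\]
On the other hand, $C(\nu_M,\rho_M)<C(\mu,\rho_M)=\int q^-Q_{M,1}\le\|q^-\|_\infty$. Hence $\|Q_{M,k}\|_1\to0$ for $k\ge2$, and
\begin{equation}\label{eq:ui}
\int\varphi_1Q_{M,1}+\alpha\int|W_M|\,|Q_{M,1}|<0.
\end{equation}
In particular, $\int_{\{|W|\ge j\}}|Q_{M,1}|\le\|\varphi_1\|_\infty/(\alpha j)$ whenever $M\ge j\ge1$. The monotone functions $Q_{M,1}$ are also uniformly bounded on compact subsets of $(0,1)$. By Helly's theorem and this tail bound, a subsequence converges in $L^1$ to some $Q$ with $\|Q\|_1=1$. The sign condition shows that $Q$ is not constant.

Along this subsequence, $\rho_M$ converges in $\cW_1$ to the law of $Q(U)e_1$. Thus $Q\in\mathcal K$. But \eqref{eq:ui} gives $\int\varphi_1Q\le0$, contradicting \eqref{eq:sep}. \qed

\section{Remaining proofs}\label{sec:rem}

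\begin{proof}[Proof of Corollary \ref{cor:det}]
Every convex function on $\R^d$ is an increasing limit of Lipschitz convex functions. By Lemma \ref{lem:WZ}, $\cR$ therefore determines convex order iff it implies every member of $\cM_K$, for every ball $K$. For $d=1$ these measures are Dirac measures and two-point laws, and Theorem \ref{thm:imp}(i) gives the claim. For $d\ge2$, the compactly supported laws that are not supported on a line are dense in $\cP_1(\R^d)$, so the same theorem gives necessity. Sufficiency holds because $D\ge0$ on $\cR$ forces $D\ge0$ on $\cH(\cR)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mix}]
Put $s(\rho)=\E|Z-\E Z|$ for $Z\sim\rho$. Then $s$ is $2$-Lipschitz for $\cW_1$, and $s(\rho^{a,b})=as(\rho)$. Let $\mathcal O\subseteq\cP(B)$ be the closed set consisting of the Dirac measures and the homothetic copies of $\rho_0$. Let $\lambda'$ be the restriction of $\lambda$ to the complement of $\mathcal O$, and suppose that $\lambda'\ne0$.

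For finitely supported pairs with equal means, $D(\rho)=s(\rho)D(\rho_0)/s(\rho_0)$ on $\mathcal O$. So there is a constant $\vartheta$, independent of the pair, with
\begin{equation}\label{eq:mix}
\vartheta D(\rho_0)=\int D(\rho)\,\lambda'(d\rho).
\end{equation}
If $\mu=\delta_0$ and $\nu$ is uniform on $\{-1,1\}^d$, then $D(\rho)>0$ for every non-Dirac $\rho$. Hence $\vartheta>0$.

Now take the pair from Proposition \ref{prop:iso}, with $\epsilon<s(\rho_0)/4$. Let $\mathcal O_\epsilon$ be the open set of those $\rho\in\cP(B)$ that have a homothetic copy at distance less than $2\epsilon$ from $\rho_0$. If $\rho\in\cP(B)$ and $D(\rho)<0$, then $\rho\in\mathcal O_\epsilon$ and
\[
|D(\rho)|=\frac{s(\rho)}{s(\tilde\rho)}|D(\tilde\rho)|\le\frac8{s(\rho_0)}|D(\rho_0)|.
\]
So \eqref{eq:mix} gives $\vartheta\le8\lambda'(\mathcal O_\epsilon)/s(\rho_0)$.

Finally, if homothetic copies of a fixed $\rho$ converge to $\rho_0$, then their parameters converge, by continuity of $s$ and of the mean, and the limiting ratio is positive. Thus $\bigcap_\epsilon\mathcal O_\epsilon\subseteq\mathcal O$, and $\lambda'(\mathcal O_\epsilon)\to0$ as $\epsilon\to0$. This contradicts $\vartheta>0$.
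\end{proof}

\end{document}
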